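# Lipschitz continuity, Gateaux differentiability and strong unicity in complex and vector-valued Chebyshev approximation on infinite sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be the best approximation operator onto a finite-dimensional Haar subspace $G$ of $C(X,\mathbb R^k)$. For finite $X$, Bartelt and Swetits proved that $B$ is Lipschitz at every function, although strong unicity can fail. We show that the unit disc behaves in the opposite way. If $f$ is analytic with bounded derivative, then best polynomial approximation is Lipschitz at $f$ if and only if $Bf$ is strongly unique. No Hölder condition of order less than 1 can replace the bounded derivative. The equivalence extends to rational approximation of type $(l,m)$, $l\ge m-1$, when the best approximation is unique and nondegenerate. For every compact metric space $X$ we also characterize the functions outside $G$ at which $B$ is Lipschitz and those at which it is Gateaux differentiable. For $k\ge2$, $B$ is Lipschitz at every function only when $X$ is finite.

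*Keywords:* Complex Chebyshev approximation; Vector-valued approximation; Strong unicity; Pick matrix

## 1. Introduction

Let $X$ be a compact metric space, and give $C(X,\mathbb R^k)$ the norm $\|f\|=\max_{x\in X}|f(x)|$, where $|\cdot|$ is Euclidean length. Complex-valued functions correspond to $k=2$. Fix a subspace $G$ of real dimension $n\ge1$. We assume throughout that $G$ satisfies the Haar condition of Zukhovitskii and Stechkin [19], so that each $f$ has exactly one best approximation $Bf$ from $G$.

The best approximation is *strongly unique* if, for some $\gamma>0$,

$$\|f-g\|\ge\|f-Bf\|+\gamma\|g-Bf\|,\qquad g\in G. \tag{1}$$

The operator $B$ is *Lipschitz at $f$* if, for some $L$,

$$\|Bh-Bf\|\le L\|h-f\|\quad\text{for all }h. \tag{2}$$

It is *Gateaux differentiable at $f$* if the two-sided limit

$$\lim_{t\to0}\frac{B(f+t\varphi)-Bf}{t},\qquad t\text{ real}, \tag{3}$$

exists for every $\varphi$.

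For $k=1$, both (1) and (2) always hold, by theorems of Newman and Shapiro [16] and Freud [9]. In that case $B$ is Gateaux differentiable at $f\notin G$ exactly when the error has $n+1$ extreme points [12,15]. Cheney's argument [7] derives (2) from (1) in any normed space. For $k\ge2$, however, (1) can fail [11,16], and the weaker strong unicity of order 2 yields only a Hölder condition of order $\frac12$ [1].

Bartelt and Swetits [2] pointed out that orthogonal projections in Hilbert space satisfy (2) without (1), and they conjectured that $B$ does the same when $X$ is finite. They verified this on a dense set and determined the points of Gateaux differentiability for finite $X$. They proved the conjecture in [3]. The classical problems of complex approximation are posed on infinite sets, so their work raises the following question.

**Question 1.** *At which functions is $B$ Lipschitz, or Gateaux differentiable, when $X$ is infinite? In polynomial approximation on the disc, can (2) hold without (1)?*

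Our main result, Theorem 15, is a converse of Cheney's theorem. If $f$ is analytic in the disc with bounded derivative, then (1) and (2) are equivalent for polynomial approximation of every degree, even when $h$ is restricted to the disc algebra. When they fail, the quotients in (3) are unbounded for a dense $G_\delta$ set of directions. If in addition the error has finitely many maxima, all nondegenerate, then the Hölder exponent at $f$ is exactly $\frac12$ (Theorem 16). Example 17 shows that the smoothness assumption is sharp in the Hölder scale. Theorem 18 extends the equivalence to unique nondegenerate rational best approximations of type $(l,m)$, $l\ge m-1$.

The first part of Question 1 is answered for all compact metric $X$ and all $f\notin G$ by Theorems 8 and 11. For $k\ge2$, the conclusion of the Bartelt–Swetits conjecture holds only on finite sets (Corollary 10). Their density theorem, on the other hand, holds on every $X$ (Corollary 12). Density of the Lipschitz points was known from Blatt's theorem [4] for complex functions on sets with few isolated points.

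That (2) can fail for complex functions on a general compact set is not new; see Kovtunets [14]. He has also written on differentiability of the complex operator [13], in a note that we have not been able to consult. The critical cone used below is a standard tool of perturbation theory in optimization [5]. For *linear* semi-infinite programs, an equivalence between the analogues of (1) and (2) is proved in [6]. By [3], no such general principle holds for Chebyshev approximation with $k\ge2$. On the disc the equivalence comes from function theory, through the positivity of a boundary Pick matrix.

## 2. Definitions and preliminaries

The symbol $\mathcal A$ denotes either $C(X,\mathbb R^k)$ or the disc algebra $A(D)$. In the second case $X$ is the unit circle $\mathbb T$, $k=2$, and $G$ is a complex subspace of $A(D)$. The functions $f,h,\varphi$ in (2) and (3) are taken from $\mathcal A$. Both spaces have the following interpolation property.

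**(I)** If $Y\subset X$ is finite, $\Delta$ is positive and continuous on $X$, and $v:Y\to\mathbb R^k$ satisfies $|v|\le\Delta$, then some $b\in\mathcal A$ equals $v$ on $Y$ and satisfies $|b|\le\Delta$ on $X$.

For $A(D)$ this is the dominated form of the Rudin–Carleson theorem [10, Chapter II, §12].

The operator $B$ is continuous, $\|Bh\|\le2\|h\|$, and $B(ch+g)=cBh+g$ for real $c$ and $g\in G$. Both (1) and (2) are trivial for $f\in G$. We therefore take $f\notin G$ and, after replacing $f$ by $(f-Bf)/\|f-Bf\|$, assume that

$$Bf=0,\qquad\|f\|=1.$$

All the notions below refer to this normalized function. Put

$$\psi=\tfrac12(1-|f|^2),\qquad E=\{x:\psi(x)=0\},\qquad a_x(g)=\langle f(x),g(x)\rangle\quad(g\in G). \tag{4}$$

Thus $E$ is the set of extreme points, and $a_x\in G^*$ has norm at most 1. For a finite measure $\mu$ write $a_\mu=\int a_x\,d\mu(x)$.

We shall often use the following expansion. If $\tilde f=f+tw+o(t)$ uniformly as $t\to0^+$, where $w$ may depend on $t$ but stays bounded, then

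$$\frac{|\tilde f|^2-1}{2t}=-\frac\psi t+\langle f,w\rangle+o(1)\quad\text{uniformly on }X. \tag{5}$$

Call $g\in G$ *critical* if $a_x(g)\ge0$ for all $x\in E$, and let $K$ be the cone of critical functions. The next proposition is standard; see [8] and [2, Section 2].

**Proposition 2.** (i) *A function $p\in G$ is a best approximation to $h$ if and only if there is a finitely supported probability measure $\mu$ on the extreme points of $h-p$ such that*

$$\int\langle h-p,g\rangle\,d\mu=0,\qquad g\in G. \tag{6}$$

*At most $n+1$ points are needed.*

(ii) *$Bf$ is strongly unique if and only if $K=\{0\}$.*

We call $\mu$ in (i) an *annihilating measure for $h$*. Let $\Lambda$ be the set of all probability measures $\mu$ on $E$ with $a_\mu=0$.

**Definition 3.** A *reference* is a minimal finite set that carries a member of $\Lambda$. For a reference $R$ put
$$T_R=\{g\in G:a_x(g)=0\text{ for all }x\in R\}.$$
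The reference is *rigid* if for each critical $g$ there is a constant $C$ such that

$$a_x(g)\le C\psi(x) \tag{7}$$

for all $x$ in some neighborhood of $R$.

These references are those of [2], by Proposition 13 of that paper. Rigidity is automatic when $X$ is finite or $K=\{0\}$.

**Lemma 4.** (i) *For $\mu\in\Lambda$, the form $\int\langle p,g\rangle\,d\mu$ is an inner product on $G$.*

(ii) *A reference $R$ with $q$ points carries exactly one $\lambda\in\Lambda$, and the weights $\lambda_1,\dots,\lambda_q$ are positive. Moreover $K\subset T_R$ and $\dim T_R=n+1-q$.*

(iii) *Each finitely supported member of $\Lambda$ is a convex combination of measures of references. For real continuous $u$, the maximum of $\int u\,d\mu$ over $\Lambda$ is attained at the measure of a reference.*

(iv) *If $h_\nu\to f$ and $\mu_\nu$ is an annihilating measure for $h_\nu$, then $\psi\to0$ uniformly on the supports, and all weak\* cluster points of $(\mu_\nu)$ lie in $\Lambda$.*

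**Proof.** (i) If $g\in G$ has norm 1 and vanishes on the support of $\mu$, then both $0$ and $g$ are best approximations to $(1-|g|)f$. This contradicts uniqueness.

(ii) Minimality makes the weights positive. If $\sum c_ja_{x_j}=0$ on $R=\{x_j\}$ and $c$ is not a multiple of $\lambda$, then some $\lambda+sc$ is nonnegative, nonzero and has smaller support. So the functionals $a_{x_j}$ satisfy only one linear relation, and the assertions follow.

(iii) Choose a reference in the support of $\mu$, subtract the largest multiple of its measure that leaves $\mu$ nonnegative, and repeat. For the second statement, $\Lambda$ is weak\* compact. Carathéodory's theorem, applied to $x\mapsto(a_x,u(x))$, replaces a maximizing measure by a finitely supported one.

(iv) This follows from (6), since $h_\nu-Bh_\nu\to f$. □

The next lemma turns a weighted least squares approximation into the Chebyshev approximation of a nearby function.

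**Lemma 5.** *Let $\mu\ne0$ be a positive measure with finite support $Y$, and let $p\in G$ satisfy $\int\langle f-p,g\rangle\,d\mu=0$ for all $g\in G$. Suppose that $0<\delta<1$, $\|f-p\|\le1+\delta$, and $|f-p|\ge1-\delta$ on $Y$. Then $p=Bh$ for some $h\in\mathcal A$ with $\|h-f\|\le3\delta$.*

**Proof.** Apply (I) with $\Delta=\min\{3\delta,\,1+2\delta-|f-p|\}$ and $v=\Delta\,(f-p)/|f-p|$, and put $h=f+b$. Then $\|h-p\|\le1+2\delta$, and $h-p=(1+2\delta)(f-p)/|f-p|$ on $Y$. Hence a multiple of $|f-p|\,d\mu$ is an annihilating measure for $h$. □

We now show that bounded difference quotients force rigidity. The error terms allowed in (8) will be needed for rational approximation.

**Proposition 6.** *Let $\varphi\in\mathcal A$ and $u=\langle f,\varphi\rangle$, and let $R$ be a reference whose measure maximizes $\int u\,d\mu$ over $\Lambda$. Suppose there are $L,t_0>0$ with the following property. For all $0<t<t_0$ and all $b\in\mathcal A$ with $\|b\|\le2$, there exist $p\in G$, $\tilde f\in C(X,\mathbb R^k)$ and a probability measure $\mu$ on the extreme points of $\tilde f$ such that*

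$$\|p\|\le L,\qquad\|\tilde f-f-t(\varphi+b-p)\|\le Lt^2,\qquad\|a_\mu\|\le Lt. \tag{8}$$

*Then $R$ is rigid.*

**Proof.** Write $R=\{x_1,\dots,x_q\}$, let $\lambda$ be its measure, and put $M=\int u\,d\lambda$. Suppose $R$ is not rigid. Then there are a critical $g$ of norm 1 and points $y_\nu$ tending to a point of $R$, say $x_1$, with
$$\sigma_\nu:=a_{y_\nu}(g)>0,\qquad\psi(y_\nu)=o(\sigma_\nu).$$
Note that $\sigma_\nu\to a_{x_1}(g)=0$. Choose $t_\nu>0$ with $\psi(y_\nu)=o(t_\nu)$ and $t_\nu=o(\sigma_\nu)$.

We construct a perturbation that moves the reference point $x_1$ to $y_\nu$. Choose a finite $Z\subset E$ such that $E$ lies in the open set
$$V=\bigcup_{z\in Z}\{x:\ |u(x)-u(z)|+L\|a_x-a_z\|<\tfrac12\}.$$
Put $Y_\nu=\{y_\nu,x_2,\dots,x_q\}$. About the points $z\in Y_\nu\cup Z$ take disjoint open balls, of radius less than $t_\nu$, on which $\|a_x-a_z\|<t_\nu$. Let $W_\nu$ be the union of the balls with centers in $Y_\nu$, and let $W_\nu'$ be the union of the others. By (I) there is $b_\nu\in\mathcal A$ with $b_\nu=2f$ on $Y_\nu$, $b_\nu=f$ on $Z\setminus Y_\nu$, and
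$$|b_\nu|\le2\ \text{ on }X,\qquad|b_\nu|\le1\ \text{ off }W_\nu,\qquad|b_\nu|\le\tfrac14\ \text{ off }W_\nu\cup W'_\nu.$$

Let $p_\nu,\tilde f_\nu,\mu_\nu$ correspond to $t_\nu$ and $b_\nu$. The measure $\mu_\nu$ is carried by the maximum points of

$$\Phi_\nu:=\frac{|\tilde f_\nu|^2-1}{2t_\nu}=-\frac{\psi}{t_\nu}+u+\langle f,b_\nu\rangle-\langle f,p_\nu\rangle+o(1). \tag{9}$$

Averaging over $Y_\nu$ with the weights $\lambda_j$ gives

$$\max\Phi_\nu\ge M+2+o(1). \tag{10}$$

At a maximum point $x$ we therefore have $\psi(x)=O(t_\nu)$, so $x\in V$ for large $\nu$. If $x\notin W_\nu\cup W_\nu'$, the corresponding $z\in Z$ would satisfy
$$\Phi_\nu(z)-\Phi_\nu(x)\ge1-\tfrac14-\tfrac12+o(1)>0.$$
Thus $\mu_\nu$ is carried by $W_\nu\cup W'_\nu$.

By (8), every cluster point of $(\mu_\nu)$ lies in $\Lambda$. Integrating (9) gives
$$\max\Phi_\nu=\int\Phi_\nu\,d\mu_\nu\le M+1+\mu_\nu(W_\nu)+o(1).$$
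Comparison with (10) shows that $\mu_\nu(W_\nu)\to1$. So every cluster point is carried by $R$, and $\mu_\nu\to\lambda$. In particular, the mass of the ball about $y_\nu$ tends to $\lambda_1>0$.

On that ball $a_x(g)\ge\sigma_\nu-t_\nu$. All the other balls have their centers in $E$, so $a_x(g)\ge-t_\nu$ on them. Consequently
$$Lt_\nu\ge a_{\mu_\nu}(g)\ge(\lambda_1+o(1))\sigma_\nu-t_\nu,$$
which contradicts $t_\nu=o(\sigma_\nu)$. □

**Corollary 7.** (i) *If $B$ is Lipschitz at $f$, then every reference is rigid.*

(ii) *If no reference is rigid, then*
$$\limsup_{t\to0^+}\frac{\|B(f+t\varphi)-Bf\|}{t}=\infty$$
*for all $\varphi$ in a dense $G_\delta$ subset of $\mathcal A$.*

**Proof.** Suppose $h=f+t(\varphi+b)$ satisfies $\|Bh\|\le Lt$. Take $p=Bh/t$, $\tilde f=h-Bh$ and an annihilating measure $\mu$ for $h$. Since $\|a_\mu\|\le\|\tilde f-f\|$, (8) holds with $L+\|\varphi\|+2$ in place of $L$. Taking $\varphi=0$ proves (i).

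For (ii), the directions with finite upper limit form the union of the closed sets
$$\{\varphi\in\mathcal A:\ \|B(f+t\varphi)\|\le jt\text{ for }0<t\le1\},\qquad j=1,2,\dots.$$
If one of these contained a ball, then after rescaling $t$ the hypothesis of Proposition 6 would hold for some $\varphi$. Lemma 4(iii) would then provide a rigid reference. So each set is nowhere dense, and Baire's theorem applies. □

## 3. Main results

We begin with general $X$. The following criterion involves only the functions $\psi$ and $x\mapsto a_x$.

**Theorem 8.** *Let $f\in\mathcal A\setminus G$. The operator $B$ fails to be Lipschitz at $f$ if and only if there are a critical $g$, numbers $t_\nu\to0^+$, and probability measures $\mu_\nu$, each carried by at most $n+1$ points, such that*

$$\psi(x)=o(t_\nu)\quad\text{and}\quad a_x(g)=o(1)\quad\text{uniformly on the support of }\mu_\nu, \tag{11}$$

$$a_{\mu_\nu}/t_\nu\to\ell\in G^*,\qquad\ell(g)>0. \tag{12}$$

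**Proof.** Suppose that (2) fails. Then there are $h_\nu$ with $t_\nu:=\|Bh_\nu\|>0$ and $\|h_\nu-f\|=o(t_\nu)$. Since $t_\nu\le2\|h_\nu\|$, we have $h_\nu\to f$, and hence $t_\nu\to0$. Let $\mu_\nu$ be an annihilating measure for $h_\nu$ on at most $n+1$ points. After passing to a subsequence, $Bh_\nu/t_\nu\to g\ne0$ and $\mu_\nu\to\mu\in\Lambda$.

The function $h_\nu-Bh_\nu=f-t_\nu g+o(t_\nu)$ has norm $1+o(t_\nu)$. By (5), $g$ is critical, and
$$\psi(x)/t_\nu+a_x(g)=o(1)$$
on the support of $\mu_\nu$. These supports approach $E$, so $a_x(g)\ge-o(1)$ on them. As $\psi\ge0$, (11) follows. By (6), $a_{\mu_\nu}(v)/t_\nu\to\int\langle g,v\rangle\,d\mu$ for $v\in G$, and Lemma 4(i) gives (12).

Conversely, assume (11) and (12). Write $\mu_\nu=\sum_im_{i\nu}\delta_{x_{i\nu}}$. Along a subsequence the number of atoms is constant, $x_{i\nu}\to y_i$, $m_{i\nu}\to m_i$, and $m_{i\nu}/t_\nu$ has a limit in $[0,\infty]$. By (11), $y_i\in E$ and $a_{y_i}(g)=0$. Delete the atoms for which $m_{i\nu}/t_\nu$ has a finite limit. This changes $\ell$ but not $\ell(g)$, and the total mass still tends to 1. We may thus assume that $m_{i\nu}/t_\nu\to\infty$ for every $i$.

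The measure $\mu=\sum m_i\delta_{y_i}$ lies in $\Lambda$, so $H(p,v)=\int\langle p,v\rangle\,d\mu$ is an inner product. Let $p$ minimize $\frac12H(v,v)-\ell(v)$ over the cone
$$K'=\{v\in K:\ a_{y_i}(v)=0\text{ for all }i\}.$$
Since $g\in K'$ and $\ell(g)>0$, we have $p\ne0$. The functional $w=H(p,\cdot)-\ell$ is nonnegative on $K'$, and $w(p)=0$.

Let $0<\varepsilon<1$. By the bipolar theorem there are real $c_i$, and finitely many $\beta_j>0$ and $z_j\in E$, with
$$\Big\|w-\sum c_ia_{y_i}-\sum\beta_ja_{z_j}\Big\|<\varepsilon^2.$$
Evaluation at $p$ gives $\sum\beta_ja_{z_j}(p)\le\varepsilon^2\|p\|$, and all terms are nonnegative. Discard the terms with $a_{z_j}(p)>\varepsilon$. Their coefficients sum to at most $\varepsilon\|p\|$, so the displayed norm remains below $(1+\|p\|)\varepsilon$.

The measures
$$\tilde\mu_\nu=\sum(m_{i\nu}+t_\nu c_i)\delta_{x_{i\nu}}+t_\nu\sum\beta_j\delta_{z_j}$$
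are positive for large $\nu$ and converge to $\mu$. The limit of $a_{\tilde\mu_\nu}/t_\nu$ is within $(1+\|p\|)\varepsilon$ of $H(p,\cdot)$. Hence the solution $p_\nu\in G$ of
$$\int\langle p_\nu,v\rangle\,d\tilde\mu_\nu=a_{\tilde\mu_\nu}(v),\qquad v\in G,$$
satisfies $\|p_\nu/t_\nu-p\|\le C\varepsilon$ for large $\nu$, with $C$ independent of $\varepsilon$.

Since $p$ is critical, (5) gives $\|f-t_\nu p\|\le1+o(t_\nu)$. By (11) and the choice of the $z_j$, it also gives $|f-t_\nu p|\ge1-\varepsilon t_\nu-o(t_\nu)$ on the support of $\tilde\mu_\nu$. Lemma 5 therefore applies to $p_\nu$ with $\delta=(C+2)\varepsilon t_\nu$. It produces $h\in\mathcal A$ with
$$\|Bh\|\ge(\|p\|-C\varepsilon)t_\nu,\qquad\|h-f\|\le3(C+2)\varepsilon t_\nu.$$
As $\varepsilon$ is arbitrary, (2) fails. □

**Corollary 9.** *If every critical $g$ satisfies (7) on all of $X$ for some $C$, then $B$ is Lipschitz at $f$. The converse holds when each point of $E$ belongs to a reference.*

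**Proof.** Conditions (7) and (11) give $a_{\mu_\nu}(g)\le o(t_\nu)$, which excludes (12). For the converse, Corollary 7(i) and compactness give (7) on an open set containing $E$. Outside that set $\psi$ is bounded away from 0. □

**Corollary 10.** *Let $k\ge2$. Then $B$ is Lipschitz at every $f\in C(X,\mathbb R^k)$ if and only if $X$ is finite.*

**Proof.** If $X$ is finite, (11) forces $a_{\mu_\nu}(g)=0$ for large $\nu$. This recovers the theorem of [3].

Let $X$ be infinite, and let $x_1$ be a nonisolated point. We first find a finite set $S\ni x_1$, unit vectors $v_x$ for $x\in S$, and $g_0\in G\setminus\{0\}$ with two properties: the functionals $g\mapsto\langle v_x,g(x)\rangle$ satisfy a linear relation with positive coefficients, and they all vanish at $g_0$.

If $n=1$, let $g_0$ span $G$, and take $S=\{x_1\}$ and $v_{x_1}\perp g_0(x_1)$. If $n\ge2$, define $m$ by $mk<n\le(m+1)k$. By the Haar condition, a nonzero member of $G$ has at most $m$ zeros. So for any unit vector $v_{x_1}$ and any further distinct points $x_2,\dots,x_{m+2}$ there are vectors $w_i$ with
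$$\langle v_{x_1},g(x_1)\rangle+\sum_{i\ge2}\langle w_i,g(x_i)\rangle=0,\qquad g\in G.$$
Keep $x_1$ and the points with $w_i\ne0$, and put $v_{x_i}=w_i/|w_i|$. The functionals span a space of dimension at most $m+1<n$, so $g_0$ exists.

Take distinct $y_\nu\to x_1$ outside $S$ with $g_0(y_\nu)\ne0$. After passing to a subsequence and changing the sign of $g_0$ if necessary, $\langle v_{x_1},g_0(y_\nu)\rangle\ge0$. Choose unit vectors $v_{y_\nu}\to v_{x_1}$ with $\langle v_{y_\nu},g_0(y_\nu)\rangle>0$. Extend $x\mapsto v_x$ from the closed set $S\cup\{y_\nu\}$ to a continuous $f$ with $|f|<1$ elsewhere.

Then $Bf=0$, the function $g_0$ is critical, and $x_1$ lies in a reference by Lemma 4(iii). Inequality (7) fails at every $y_\nu$, so Corollary 7(i) completes the proof. □

The next theorem contains Theorems 16 and 18 of [2], since rigidity is automatic on finite sets.

**Theorem 11.** *The operator $B$ is Gateaux differentiable at $f\in\mathcal A\setminus G$ if and only if $E$ is a rigid reference. In that case $B$ is Lipschitz at $f$. If $\lambda$ is the measure of $E$, the derivative in the direction $\varphi$ is the unique $p\in G$ such that*

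$$\langle f,\varphi-p\rangle\text{ is constant on }E,\qquad\int\langle\varphi-p,g\rangle\,d\lambda=0\quad(g\in T_E). \tag{13}$$

**Proof.** Let $E$ be a rigid reference. Then $K=T_E$ is a subspace, so each $g\in T_E$ satisfies $|a_x(g)|\le C\psi(x)$ on $X$. By Corollary 9, $B$ is Lipschitz at $f$.

Let $p$ be a limit of the bounded quotients $p_t=B(f+t\varphi)/t$ along a sequence $t\to0^+$. The annihilating measures $\mu_t$ for $f+t\varphi$ converge to $\lambda$. Put $u=\langle f,\varphi-p\rangle$. By (5), on the support of $\mu_t$,
$$-\psi/t+u\ge\max_Eu+o(1).$$
These supports approach $E$, so $\psi=o(t)$ and $u=\max_Eu+o(1)$ on them. Since $\lambda$ charges every point of $E$, the function $u$ is constant on $E$. For $g\in T_E$, (6) reads
$$a_{\mu_t}(g)/t+\int\langle\varphi-p_t,g\rangle\,d\mu_t=0.$$
The first term tends to 0 by rigidity. Thus $p$ satisfies (13).

The difference $v$ of two solutions of (13) has $a_x(v)$ constant on $E$, with $\lambda$-mean zero. Hence $v\in T_E$ and $\int|v|^2d\lambda=0$, so $v=0$. The right derivative therefore exists and is linear in $\varphi$. Replacing $\varphi$ by $-\varphi$ shows that it equals the left derivative.

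Conversely, suppose $B$ is Gateaux differentiable at $f$. By Corollary 7(ii), it suffices to prove that $E$ is a reference. Let $R$ be a reference and suppose $y\in E\setminus R$. By (I) there is $b\in\mathcal A$ with $b=f$ on $R$, $b(y)=-f(y)$, and $|b|<1$ elsewhere. For $0<t<1$ we have $B((1-t)f+tb)=0$, so the derivative in the direction $b-f$ is zero.

It follows that the error of best approximation to $f+t(f-b)$ is $f+t(f-b)+o(t)$. The function $\langle f,f-b\rangle$ attains its maximum, 2, only at $y$. By (5), the extreme points of this error tend to $y$ as $t\to0^+$. Lemma 4(iv) now gives $a_y=0$, so $\{y\}$ is a reference. Repeating the argument with $\{y\}$ in place of $R$ gives $a_{y'}=0$ for a point $y'\in R$.

If $\mathcal A=A(D)$, then $G$ is complex, and $a_y=0$ means that every $g\in G$ vanishes at $y$. This contradicts Lemma 4(i).

If $\mathcal A=C(X,\mathbb R^k)$, take continuous $\chi,\chi':X\to[0,1]$ with disjoint supports and $\chi(y)=\chi'(y')=1$. Take $g\in G$ of norm 1, and put $\varphi=\chi(f+g)-\chi'f$. For $0<t<1$, the functions $f+t\varphi-tg$ and $f-t\varphi$ have norm at most $1+t$. They equal $(1+t)f$ at $y$ and at $y'$, respectively. Hence $B(f+t\varphi)=tg$ and $B(f-t\varphi)=0$, which contradicts differentiability. □

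**Corollary 12.** *The functions at which $B$ is both Lipschitz and Gateaux differentiable are dense in $C(X,\mathbb R^k)$.*

**Proof.** We may assume that $G$ is a proper subspace, and it suffices to approximate a normalized $f\notin G$. Let $R$ be a reference, and put
$$\rho(x)=\min\Big\{1,\ \min_{z\in R}\big(\operatorname{dist}(x,z)+\|a_x-a_z\|\big)\Big\},\qquad f_\varepsilon=(1-\varepsilon\rho)f\quad(0<\varepsilon<1).$$
The extreme set of $f_\varepsilon$ is the reference $R$. We have $1-|f_\varepsilon|^2\ge\varepsilon\rho$ and $|\langle f_\varepsilon,g\rangle|\le\rho\|g\|$ for $g\in T_R$. So $R$ is rigid for $f_\varepsilon$, and Theorem 11 applies. □

We turn to the disc. Let $\mathcal A=A(D)$, so that $\langle f,g\rangle=\operatorname{Re}(\bar fg)$, and let

$$G=\{P/Q:\ \deg P\le N\}, \tag{14}$$

where $Q$ is a fixed polynomial of degree at most $N+1$ with no zeros in $\overline D$. This is a Haar subspace with $n=2N+2$. The case $Q=1$ is polynomial approximation.

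**Lemma 13.** *Let $G$ be as in (14), and let $f'$ be bounded in $D$. Every reference $R$ contains a point $z_1$ for which there is $\kappa\ge\frac12$ such that, as $\theta\to0$,*

$$\psi(z_1e^{i\theta})=o(\theta),\qquad a_{z_1e^{i\theta}}(g)=\kappa\,\theta\operatorname{Im}\big(\overline{f(z_1)}g(z_1)\big)+o(\theta)\quad(g\in T_R). \tag{15}$$

*For $g\in T_R$, the imaginary part in (15) has modulus $|g(z_1)|$.*

**Proof.** Let $R=\{z_1,\dots,z_q\}$ have weights $\lambda_j$. Since $f$ is Lipschitz on $\overline D$ and $|f(z_j)|=1$, the Julia–Carathéodory theorem [17, Chapter VI] gives an angular derivative $f'(z_j)$ with
$$z_j\overline{f(z_j)}f'(z_j)=\lim_{r\to1}\frac{1-|f(rz_j)|^2}{1-r^2}.$$
(This is trivial if $f$ is constant.)

The difference quotient at $z_j$ in fact converges without restriction in $\overline D$. Indeed, for fixed $\varepsilon>0$ the point $(1-\varepsilon|z-z_j|)z$ tends to $z_j$ nontangentially and lies within $\varepsilon|z-z_j|$ of $z$. Substituting it for $z$ changes $f(z)$ by $O(\varepsilon|z-z_j|)$, and $\varepsilon$ is arbitrary. In particular $\psi$ is differentiable along $\mathbb T$ at its minimum point $z_j$, which gives the first part of (15).

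It also follows that the functions
$$k_j(z)=\frac{1-f(z)\overline{f(z_j)}}{1-z\bar z_j}$$
are continuous on $\overline D$. The matrix $(k_j(z_i))$ is the limit of the Pick matrices of $f$ at the points $rz_i$, so it is positive semidefinite. Put $U(z)=\sum_j\lambda_jz\bar z_jk_j(z)$. Then
$$\sum_i\lambda_iU(z_i)=\sum_{i,j}\lambda_i\lambda_jz_i\bar z_jk_j(z_i)\ge0.$$
We number the points so that $\operatorname{Re}U(z_1)\ge0$.

Next put
$$c_j(z)=\frac z{z_j-z},\qquad S(z)=\sum_j\lambda_j\overline{f(z_j)}\,c_j(z).$$
We have $U=\sum\lambda_jc_j-fS$, and $\operatorname{Re}c_j=-\frac12$ on $\mathbb T\setminus R$. Therefore

$$\operatorname{Re}(fS)=-\tfrac12-\operatorname{Re}U\quad\text{on }\mathbb T\setminus R. \tag{16}$$

Let $g\in T_R$, so that $\overline{f(z_j)}g(z_j)=is_j$ with $s_j$ real and $|s_j|=|g(z_j)|$. Since $G$ is complex, $\sum\lambda_j\overline{f(z_j)}v(z_j)=0$ for all $v\in G$. The choice $v=g$ gives $\sum\lambda_js_j=0$. For fixed $z\in\mathbb T\setminus R$, the function $v(\zeta)=(g(\zeta)-g(z))/(\zeta-z)$ also belongs to $G$, because $\deg Q\le N+1$. This choice gives

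$$g(z)S(z)=i\sum_j\lambda_js_jc_j(z). \tag{17}$$

The imaginary part of the right side is $-\frac12\sum\lambda_js_j=0$. Thus $gS$ is real on $\mathbb T\setminus R$. Wherever $S\neq0$, it follows that
$$\operatorname{Re}(\bar fg)=\operatorname{Re}(fS)\,\frac{gS}{|S|^2}.$$

At $z=z_1e^{i\theta}$ we have $c_1=i/\theta+O(1)$. Hence $gS=-\lambda_1s_1/\theta+O(1)$ and $|S|=\lambda_1/|\theta|+O(1)$. Together with (16), this proves (15) with $\kappa=(\frac12+\operatorname{Re}U(z_1))/\lambda_1$. □

A given critical function may vanish at $z_1$. The next proof deals with this by moving the zero along the circle.

**Lemma 14.** *Under the hypotheses of Lemma 13, suppose that $K\ne\{0\}$. Then no reference is rigid. If $E$ is finite, and $R$ and $z_1$ are as in Lemma 13, then some critical function is nonzero at $z_1$.*

**Proof.** Let $R$ and $z_1$ be as in Lemma 13, and let $g\in K\setminus\{0\}$. Assume that $R$ is rigid or that $E$ is finite. In either case, for some small $\varepsilon>0$, we have $a_z(g)=0$ at every point of $E$ on the arc $I=\{z_1e^{i\theta}:0\le\theta\le\varepsilon\}$.

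Let $d\ge0$ be the order of the zero of $g$ at $z_1$, and put
$$\rho(z)=e^{-i\varepsilon/2}\,\frac{z-z_1e^{i\varepsilon}}{z-z_1},\qquad\tilde g=\rho^dg.$$
Then $\tilde g\in G$ and $\tilde g(z_1)\ne0$. Since
$$\rho(z_1e^{i\theta})=\frac{\sin((\theta-\varepsilon)/2)}{\sin(\theta/2)},$$
the function $\rho$ is real on $\mathbb T\setminus\{z_1\}$ and positive off $I$. Hence $a_z(\tilde g)=\rho(z)^da_z(g)$ is nonnegative on $E\setminus\{z_1\}$ and zero on $R\setminus\{z_1\}$. The relation $a_\lambda=0$ gives $a_{z_1}(\tilde g)=0$ as well. So $\tilde g$ is critical, which proves the second assertion.

By (15), $a_z(\tilde g)\ge c|\theta|$ with $c>0$ on one side of $z_1$, whereas $\psi=o(\theta)$. Thus $\tilde g$ violates (7), and $R$ cannot be rigid. □

**Theorem 15.** *Let $G$ be as in (14), and let $f\in A(D)\setminus G$ have a bounded derivative in $D$. The following are equivalent:*

(i) *$Bf$ is strongly unique;*

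(ii) *(2) holds for all continuous $h:\mathbb T\to\mathbb C$;*

(iii) *(2) holds for all $h\in A(D)$;*

(iv) *$\|B(f+t\varphi)-Bf\|=O(t)$ as $t\to0^+$, for each $\varphi\in A(D)$.*

*If they fail, then the estimate in (iv) fails for a dense $G_\delta$ set of $\varphi\in A(D)$. Moreover, $B$ is Gateaux differentiable at $f$ if and only if $E$ is a reference with $2N+3$ points.*

**Proof.** If (1) holds, Cheney's argument gives
$$\gamma\|Bh-Bf\|\le\|f-Bh\|-\|f-Bf\|\le2\|h-f\|.$$
So (i) implies (ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is clear. If (i) fails, then $K\ne\{0\}$. By Lemma 14 no reference is rigid, and Corollary 7(ii) gives the dense $G_\delta$ set.

By Theorem 11 and Lemma 14, $B$ is Gateaux differentiable at $f$ exactly when $E$ is a reference and $K=T_E=\{0\}$. By Lemma 4(ii), this means that $E$ is a reference with $n+1=2N+3$ points. □

The theorem has a consequence for discretization. Let finite sets $X_\nu\subset\mathbb T$ have mesh tending to 0. The discrete best approximations of each fixed $h$ converge to $Bh$, by compactness and uniqueness. A bounded subsequence of the discrete Lipschitz constants at $f$ would therefore give (ii). So when (i) fails, these constants, each finite by [3], tend to infinity.

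When the maxima of the error are nondegenerate, the loss of regularity is the largest possible.

**Theorem 16.** *Let $G$ and $f$ be as in Theorem 15. Suppose that $E$ is finite, and that $\psi(z)$ lies between two positive multiples of $\operatorname{dist}(z,E)^2$ on $\mathbb T$. If $Bf$ is not strongly unique, then there are $c,C>0$ such that, for all small $\delta>0$,*
$$c\sqrt\delta\le\sup\{\|Bh-Bf\|:\ h\in A(D),\ \|h-f\|\le\delta\}\le C\sqrt\delta.$$

**Proof.** The upper bound is the Hölder condition of [1]. For the lower bound, take a reference $R=\{z_j\}$ with measure $\lambda$. Let $z_1$ be as in Lemma 13, and by Lemma 14 take a critical $g$ with $g(z_1)\ne0$.

The map $z\mapsto a_z$ is Lipschitz, so $a_z(g)\ge-C\operatorname{dist}(z,E)$. The lower bound on $\psi$ then gives, for some $C_1>0$,
$$\|f-tg\|\le1+C_1t^2,\qquad t>0.$$

Let $t>0$ be small. By (15), one of the points $y=z_1e^{\pm it}$ satisfies $a_y(g)\ge c_1t$, with $c_1>0$ independent of $t$. Let $\lambda^t$ be obtained from $\lambda$ by moving the atom at $z_1$ to $y$. Then $\|a_{\lambda^t}\|=O(t)$ and $a_{\lambda^t}(g)\ge\lambda_1c_1t$. Let $p$ minimize
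$$J(v)=\int|v|^2\,d\lambda^t-2a_{\lambda^t}(v)\qquad\text{subject to }v\in G,\quad\|f-v\|\le1+C_1t^2.$$

Testing with $v=stg$ for a small fixed $s>0$ gives $J(p)\le-c_2t^2$ with $c_2>0$. Since $J(p)\ge-2\|a_{\lambda^t}\|\,\|p\|$, we get $\|p\|\ge c_3t$ with $c_3>0$. On the other hand,
$$\int|p|^2d\lambda=\int|f-p|^2d\lambda-1=O(t^2),$$
so $\|p\|=O(t)$.

The constraint is strict at $v=0$, so the Kuhn–Tucker theorem applies. It gives a finitely supported measure $\mu\ge0$, possibly zero, on the set where $|f-p|=1+C_1t^2$, such that
$$\int\langle f-p,v\rangle\,d(\lambda^t+\mu)=0,\qquad v\in G.$$

The constraint also gives $a_{z_j}(p)\ge-O(t^2)$. These numbers have $\lambda$-mean zero, so each is $O(t^2)$. Since $\|a_y-a_{z_1}\|\,\|p\|=O(t^2)$, we have $a_y(p)=O(t^2)$. Also $\psi(y)=O(t^2)$. Hence $|f-p|=1+O(t^2)$ on the support of $\lambda^t+\mu$. Lemma 5 yields $h\in A(D)$ with $\|h-f\|=O(t^2)$ and $\|Bh\|=\|p\|\ge c_3t$. □

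**Example 17.** Let $G$ consist of the complex polynomials of degree at most $N$, and let $R$ be the set of $(N+2)$th roots of unity. If $\|f\|=1$ and $f=z^{N+1}$ on $R$, then the uniform measure on $R$ lies in $\Lambda$, so $Bf=0$. Since $G$ interpolates arbitrary data at $N+1$ points, $R$ is a reference. If $E=R$, then $Bf$ is not strongly unique, because $N+2<2N+3$.

(a) The polynomial $f(z)=z^{N+1}(1+z^{N+2})/2$ has $\psi(e^{i\theta})=\frac12\sin^2((N+2)\theta/2)$. By Theorem 16, the Hölder exponent of $B$ at $f$ is exactly $\frac12$.

(b) For $0<\alpha<1$, let $f(z)=z^{N+1}\exp\big(-(1-z^{N+2})^\alpha\big)$. This member of $A(D)$ satisfies a Hölder condition of order $\alpha$, so $|a_z(g)|\le C\operatorname{dist}(z,R)^\alpha$ for $g\in T_R$. Since
$$\operatorname{Re}(1-w)^\alpha\ge\cos(\pi\alpha/2)\,|1-w|^\alpha,\qquad|w|\le1,$$
we have $\psi\ge c\operatorname{dist}(z,R)^\alpha$. Thus $E=R$ is rigid, and $B$ is Lipschitz and Gateaux differentiable at $f$ without strong unicity. Theorem 15 therefore fails in every Hölder class of order less than 1.

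(c) Replace the disc by $[-1,1]$, and let $f\notin G$ be real and continuous. By the alternation theorem, the critical functions are the polynomials with purely imaginary coefficients. For these, $a_x(g)=0$ everywhere. By Corollary 9, (2) holds while (1) fails, however smooth $f$ is.

Finally we let the poles vary. Let $\mathcal R_{l,m}$ be the set of rational functions with numerator degree at most $l$, denominator degree at most $m$, and no poles in $\overline D$. Every $h\in A(D)$ has a best approximation from $\mathcal R_{l,m}$ [18, Chapter XII]. Call $r=P/Q$, in lowest terms, *nondegenerate* if $\deg P=l$ or $\deg Q=m$.

**Theorem 18.** *Let $l\ge m-1$, and let $f\in A(D)\setminus\mathcal R_{l,m}$ have a bounded derivative in $D$. Suppose that its best approximation $r$ from $\mathcal R_{l,m}$ is unique and nondegenerate. The following are equivalent:*

(i) *there is $\gamma>0$ with $\|f-s\|\ge\|f-r\|+\gamma\|s-r\|$ for all $s\in\mathcal R_{l,m}$;*

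(ii) *there is $L$ such that every $h\in A(D)$ has a best approximation $s\in\mathcal R_{l,m}$ with $\|s-r\|\le L\|h-f\|$.*

**Proof.** Cheney's argument gives (i)$\Rightarrow$(ii). Assume (ii). Scale so that $F=f-r$ has norm 1, and write $r=P/Q$ in lowest terms with $Q(0)=1$.

We first describe the near-best approximations. Suppose $P_\nu/Q_\nu\in\mathcal R_{l,m}$ and $\|f-P_\nu/Q_\nu\|\to1$, and normalize so that $\|Q_\nu\|=1$. The pairs $(P_\nu,Q_\nu)$ are bounded. Any cluster point $(P^*,Q^*)$ gives a best approximation after cancellation, so $P^*Q=PQ^*$. By nondegeneracy, $(P^*,Q^*)$ is a constant multiple of $(P,Q)$. Hence $(P_\nu,Q_\nu)\to(P,Q)$ once we renormalize by $Q_\nu(0)=1$.

Consider the map
$$(P_1,Q_1)\mapsto\frac{P+P_1}{Q+Q_1},\qquad\deg P_1\le l,\quad\deg Q_1\le m,\quad Q_1(0)=0.$$
It is holomorphic near $0$, with derivative $(P_1Q-PQ_1)/Q^2$ there. This derivative is injective by nondegeneracy. By a dimension count, its range is
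$$G=\{W/Q^2:\ \deg W\le l+m\}.$$
Since $\deg Q^2\le2m\le l+m+1$, this space has the form (14).

Consequently, if $\|f-s\|$ is close enough to 1, then

$$s=r+v+O(\|v\|^2)\quad\text{with }v\in G, \tag{18}$$

where $v\to0$ as $\|f-s\|\to1$. The derivative of the parametrization at $s$ differs from that at $r$ by $O(\|v\|)$.

If such an $s$ is a best approximation to $h$, then $0$ is a best approximation to $h-s$ from the tangent space at $s$. Otherwise, by convexity, some tangent direction would reduce the error to first order. Taking $h=f$ shows that $0$ is the best approximation to $F$ from $G$. We now use the notation of Section 2 for $F$ and $G$.

Let $h=f+tb$, where $b\in A(D)$, $\|b\|\le2$ and $t>0$ is small, and take $s$ from (ii). By (18),
$$h-s=F+t(b-p)+O(t^2)$$
with $p\in G$ bounded, uniformly in $b$. Proposition 2(i), applied to the tangent space at $s$, gives a probability measure $\mu$ on the extreme points of $h-s$ with $\|a_\mu\|=O(t)$. So (8) holds with $\varphi=0$, and every reference for $F$ is rigid. Lemma 14 now shows that $K=\{0\}$.

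Thus $\|F-v\|\ge1+2\gamma\|v\|$ on $G$ for some $\gamma>0$. By (18), there is $\eta>0$ such that the inequality in (i) holds whenever $\|f-s\|\le1+\eta$. For all other $s$,
$$\|s-r\|\le\|f-s\|+1\le(1+2/\eta)(\|f-s\|-1).$$
So (i) holds after decreasing $\gamma$. □

## References

[1] M. Bartelt, W. Li, Haar theory in vector-valued continuous function spaces, in: C.K. Chui, L.L. Schumaker (Eds.), Approximation Theory VIII, vol. 1, World Scientific, 1995, pp. 39–46.

[2] M. Bartelt, J. Swetits, Lipschitz continuity and Gateaux differentiability of the best approximation operator in vector-valued Chebyshev approximation, J. Approx. Theory 148 (2007) 177–193.

[3] M. Bartelt, J. Swetits, Lipschitz continuity of the best approximation operator in vector-valued Chebyshev approximation, J. Approx. Theory 152 (2008) 161–166.

[4] H.P. Blatt, On strong uniqueness in linear complex Chebyshev approximation, J. Approx. Theory 41 (1984) 159–169.

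[5] J.F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[6] M.J. Cánovas, A.L. Dontchev, M.A. López, J. Parra, Isolated calmness of solution mappings in convex semi-infinite optimization, J. Math. Anal. Appl. 350 (2009) 829–837.

[7] E.W. Cheney, Introduction to Approximation Theory, McGraw-Hill, New York, 1966.

[8] F. Deutsch, Best approximation in the space of continuous vector-valued functions, J. Approx. Theory 53 (1988) 112–116.

[9] G. Freud, Eine Ungleichung für Tschebyscheffsche Approximationspolynome, Acta Sci. Math. (Szeged) 19 (1958) 162–164.

[10] T.W. Gamelin, Uniform Algebras, Prentice-Hall, Englewood Cliffs, NJ, 1969.

[11] M. Gutknecht, Non-strong uniqueness in real and complex Chebyshev approximation, J. Approx. Theory 23 (1978) 204–213.

[12] A.V. Kolushov, Differentiability of the operator of best approximation, Math. Notes 29 (1981) 295–306.

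[13] V.V. Kovtunets, Differentiability of an operator of best uniform approximation of complex-valued functions, Dokl. Akad. Nauk SSSR 313 (1990) 548–551.

[14] V.V. Kovtunets, On the convergence of the Remez algorithm for complex-valued functions (in Ukrainian), Zb. Pr. Inst. Mat. NAN Ukr. 5 (1) (2008) 160–166.

[15] A. Kroó, Differential properties of the operator of best approximation, Acta Math. Acad. Sci. Hungar. 30 (1977) 319–331.

[16] D.J. Newman, H.S. Shapiro, Some theorems on Chebyshev approximation, Duke Math. J. 30 (1963) 673–681.

[17] D. Sarason, Sub-Hardy Hilbert Spaces in the Unit Disk, Wiley, New York, 1994.

[18] J.L. Walsh, Interpolation and Approximation by Rational Functions in the Complex Domain, fifth ed., American Mathematical Society, Providence, RI, 1969.

[19] S.I. Zukhovitskii, S.B. Stechkin, On approximation of abstract functions with values in Banach space, Dokl. Akad. Nauk SSSR 106 (1956) 773–776.
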